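\documentclass[a4paper,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\hC}{\widehat C}
\newcommand{\hv}{\widehat v}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Bermudan option pricing with neural networks\\ trained by stochastic gradient descent:\\ convergence and the exact overtraining threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

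\begin{document}
\maketitle

\begin{abstract}
The convergence theorem of Lapeyre and Lelong for the Longstaff Schwartz algorithm with neural network regression assumes that each non convex regression problem is solved globally. We remove this assumption for wide ReLU or leaky ReLU networks of any fixed depth. All layers are trained by $K$ stochastic gradient steps of size $\eta$ per date, with warm starts, and the same $M$ paths give all the regressions and the price. Let $r$ be the dimension, and let $\eta K\to\infty$ and $\eta\log K\to0$. The price converges in every model without exercise ties if and only if $\eta K=o(M^{1+1/r})$. If $K=O(M^{1+1/r})$, it converges in every Markov model with square integrable payoffs, with or without ties. If $\eta K\gg M^{1+1/r}$ and the states have densities, it converges to the perfect foresight value instead.

\noindent\textbf{Key words}: Bermudan options, optimal stopping, neural networks, stochastic gradient descent, overfitting.
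\end{abstract}

\section{Introduction}

At each exercise date, the holder of a Bermudan option must compare the payoff with a conditional expectation, the continuation value. The algorithm of \citet{LS01} learns these conditional expectations backward in time by least squares, from one set of simulated paths which also serves to compute the price. \citet{clp02} proved its convergence for linear regression. \citet{LL21} replaced the linear space by feed forward networks. They proved a strong law of large numbers for a fixed width, and then convergence to the true price as the width grows. Their theorem requires the best approximating network to be unique as a function and almost surely different from the payoff. Above all, it concerns global minimizers, whereas networks are trained by stochastic gradient methods. They point out this gap and leave it open.

Joint limits and error bounds are due to \citet{egloff05} for convex classes and to \citet{zanger20} for arbitrary classes of finite Vapnik--Chervonenkis dimension. The latter allows approximate minimizers, but their distance to the global minimum is an input of the bound. \citet{kohler10} also use global minimizers, in a value iteration with new paths at each date. \citet{herrera21} avoid the non convex problem by freezing the hidden layer. We know of no convergence result for the Longstaff Schwartz algorithm in which all layers are trained by a gradient method. Moreover, bounds in terms of the Vapnik--Chervonenkis dimension say nothing about networks which are large enough to interpolate the sample.

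Here, we prove convergence with the training procedure included, and we determine how long the training may last. Let $M$ be the number of paths, $r$ the dimension, $\eta$ the step size and $K$ the number of steps per date, with $\eta K\to\infty$ and $\eta\log K\to0$. Under a polynomial lower bound on the width, and with no upper bound on it, Theorem~\ref{thm:main} gives the following.
\begin{itemize}
\item The price converges in every model without ties between payoff and continuation value if and only if $\eta K=o(M^{1+1/r})$.
\item With $K/M=O(M^{1/r})$ epochs, it converges in every Markov model with square integrable payoffs. No uniqueness, margin or smoothness assumption is needed.
\item If $\eta K\gg M^{1+1/r}$ and the states have densities, the limit is the value of the option to a holder who knows the whole path.
\end{itemize}
The limits are joint in all the parameters. They hold in mean square, and we do not claim almost sure convergence.

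We use the tangent kernel approach of \citet{jacot18}, made quantitative by \citet{allenzhu19} and \citet{arora19}. For a single learning problem with independent data, the consistency of networks trained by gradient descent is known: see \citet{ji21}, \citet{drews22}, \citet{kuzborskij22} and \citet{li24}. The exponent $1+1/r$ is the decay rate of the eigenvalues of the tangent kernel \citep{bietti21,li24}. These results do not cover our problem, because the targets at one date depend on the whole sample through discontinuous exercise decisions. Where there are ties, an arbitrarily small regression error fixes the decision, and a wide network is able to encode the future of each path in the sign of that error. The main new argument shows that the noise of the last gradient steps prevents this (Lemma~\ref{lem:anti} and Proposition~\ref{prop:ties}).

Our framework is the following. The exercise dates are numbered $0,\dots,N$, with $N\ge2$. A \emph{model} consists of $N$, a Markov chain $(X_n)_{0\le n\le N}$ in $\R^r$ with $X_0$ deterministic, and discounted payoffs $Z_n=\phi_n(X_n)\in L^2$. We let $(\cF_n)$ be the natural filtration. We assume that $X$ takes its values in the closed unit ball $\B$. This is only a normalization of the inputs: replacing $X_n$ by $X_n/(1+|X_n|)$ preserves the Markov property, the price and the existence of densities. The price $U_0$ is given by
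\begin{equation}\label{eq:dpp}
U_N=Z_N,\qquad C_n=\E[U_{n+1}|\cF_n]=\psi_n(X_n),\qquad U_n=\max(Z_n,C_n).
\end{equation}
Let $\tau_n$ be the first date $k\in\{n,\dots,N-1\}$ with $Z_k\ge C_k$, and $\tau_n=N$ if there is none. Then $C_n=\E[Z_{\tau_{n+1}}|\cF_n]$.

Section~\ref{sec:nn} collects what we need about wide networks and Section~\ref{sec:algo} defines the algorithm. The convergence results are stated and proved in Section~\ref{sec:cv}. Section~\ref{sec:num} relates them to published experiments.

\section{Preliminaries on wide neural networks}\label{sec:nn}

Fix $L\ge2$ and $\alpha\in[0,1)$. Let $\sigma(u)=\max(u,\alpha u)$, with $\sigma'(0)=1$. The network of width $p$ and parameter vector $\theta=(W_l,\beta_l)_{1\le l\le L}$ is
\[
a_0=x,\qquad h_l=W_la_{l-1}+\beta_l,\qquad a_l=p^{-1/2}\sigma(h_l),\qquad \Phi_p(x;\theta)=h_L,
\]
where $h_l\in\R^p$ for $l<L$ and $h_L\in\R$. With $D_l=\mathrm{diag}(\sigma'(h_l))$, back-propagation computes
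\[
g_L=1,\qquad u_l=W_{l+1}^\top g_{l+1},\qquad g_l=p^{-1/2}D_lu_l .
\]
We denote by $\nabla\Phi_p(x;\theta)$ the vector with components $(g_la_{l-1}^\top,g_l)_l$. For almost every $\theta$, it is the gradient of the locally Lipschitz function $\Phi_p(x;\cdot)$. The initial parameter $\theta^0$ has independent standard normal entries, and we put $\chi(x)=\nabla\Phi_p(x;\theta^0)$. Thus
\begin{equation}\label{eq:gram}
\chi(x)\cdot\chi(y)=\sum_{l=1}^L\widehat\Sigma_l(x,y)\;g_l(x)\cdot g_l(y),\qquad \widehat\Sigma_l(x,y)=1+a_{l-1}(x)\cdot a_{l-1}(y).
\end{equation}

We write $|\cdot|$ for Euclidean and operator norms. The constants in $\lesssim$ and $O(\cdot)$, and the positive constants $c$, may change from line to line. They depend only on $r$, $L$, $\alpha$ and the model.

\subsection{The tangent kernel}

Let $\Sigma_1(x,y)=1+x\cdot y$. Given a centered Gaussian field $\xi_l$ with covariance $\Sigma_l$, put
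\[
\Sigma_{l+1}(x,y)=1+\E[\sigma(\xi_l(x))\sigma(\xi_l(y))],\qquad
\dot\Sigma_l(x,y)=\E[\sigma'(\xi_l(x))\sigma'(\xi_l(y))].
\]
The tangent kernel is $\cK=\sum_{l=1}^L\Sigma_l\prod_{j=l}^{L-1}\dot\Sigma_j$. For a centered Gaussian pair $(\xi,\xi')$ with standard deviations $s,s'$ and correlation $\cos\vartheta$, the formulas of \citet{cho09} give
\begin{equation}\label{eq:arccos}
\begin{aligned}
\E[\sigma(\xi)\sigma(\xi')]&=ss'\Big(\alpha\cos\vartheta+\tfrac{(1-\alpha)^2}{2\pi}\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big)\Big),\\
\E[\sigma'(\xi)\sigma'(\xi')]&=\tfrac{1+\alpha^2}{2}-\tfrac{(1-\alpha)^2}{2\pi}\,\vartheta .
\end{aligned}
\end{equation}
Let $\|f\|_*$ be the norm of the Sobolev space $H^{(r+1)/2}(\R^r)$.

\begin{lemma}\label{lem:kernel}
On $\B\times\B$, we have $1\le\cK\lesssim1$ and $|\cK(x,x)-\cK(x,y)|\lesssim|x-y|$. For all $f\in C_c^\infty(\R^r)$, $x_1,\dots,x_M\in\B$ and $u\in\R^M$,
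\begin{equation}\label{eq:sobolev}
\Big(\sum_m u_mf(x_m)\Big)^2\lesssim\|f\|_*^2\sum_{m,m'}u_mu_{m'}\cK(x_m,x_{m'}).
\end{equation}
\end{lemma}

\begin{proof}
By induction and \eqref{eq:arccos}, $0\le\Sigma_l\lesssim1$, $\Sigma_l(x,x)\ge1$ and $\cK\ge\Sigma_L\ge1$. Since $\sigma$ is $1$-Lipschitz, $\E|\xi_l(x)-\xi_l(y)|^2\le|x-y|^2$. Hence the angle between $\xi_l(x)$ and $\xi_l(y)$ is at most $\frac\pi2|x-y|$, and the Lipschitz bound follows.

Let $q$ be the double sum in \eqref{eq:sobolev} and $u_0=\sum_mu_m$. The kernels $\Sigma_l-1$ and $\dot\Sigma_l-1/4$ are positive semidefinite, the latter because $\E\sigma'(\xi_l(x))=(1+\alpha)/2$ for all $x$. By Schur's product theorem, so is $\cK-1-4^{2-L}\dot\Sigma_1$. Now $\xi_1(x)=w\cdot x+\beta$, where $e=w/|w|$ is uniform on the sphere and independent of $s=-\beta/|w|$. The density of $s$ is bounded below on $[-1,1]$. Therefore
\[
u_0^2+\int_{\mathbb S^{r-1}}\int_{-1}^1F_e(s)^2\,ds\,de\lesssim q,\qquad F_e(s)=\sum_mu_m\ind{e\cdot x_m<s}.
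\]
Put $\widehat u(\omega)=\sum_mu_m\exp(-i\omega\cdot x_m)$. The Fourier transform of $F_e\mathbf 1_{[-1,1]}$ at $\lambda$ is $(\widehat u(\lambda e)-u_0\exp(-i\lambda))/(i\lambda)$. Polar coordinates and Plancherel's formula give
\[
\int_{\R^r}\frac{|\widehat u(\omega)|^2\,d\omega}{(1+|\omega|^2)^{(r+1)/2}}
\le\int_{\mathbb S^{r-1}}\int_\R\frac{|\widehat u(\lambda e)|^2}{1+\lambda^2}\,d\lambda\,de\lesssim q .
\]
Fourier inversion and the Cauchy--Schwarz inequality yield \eqref{eq:sobolev}.
\end{proof}

The next lemma adapts to our architecture the arguments of \citet{allenzhu19} and \citet{arora19}. From now on, $Q=p^{1/36}$.

\begin{lemma}\label{lem:wide}
There is a constant $\kappa$ such that, for $p$ large and any $x,y\in\B$, the following holds with probability $1-O(e^{-3Q})$:
\[
|\chi(x)\cdot\chi(y)-\cK(x,y)|\le\kappa Q^{-4},\qquad \tfrac12\le\chi(x)\cdot\chi(y)\le\kappa,
\]
and, for all $v$ with $|v|\le Q^3$,
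\[
|\nabla\Phi_p(x;\theta^0+v)-\chi(x)|\le\kappa Q^{-4},\quad
|\Phi_p(x;\theta^0+v)-\Phi_p(x;\theta^0)-\chi(x)\cdot v|\le\kappa Q^{-4}|v|.
\]
\end{lemma}

\begin{proof}
Each of the finitely many bounds below holds with probability $1-O(e^{-3Q})$. First, $|W_l|\lesssim\sqrt p=Q^{18}$, so that $|g_l|\lesssim1$.

\emph{Step 1: forward pass.} Given the layers before $l<L$, the pairs $(h_{l,j}(x),h_{l,j}(y))_j$ are i.i.d.\ centered Gaussian with covariance $\widehat\Sigma_l$, and their variances are at least $1$. When $\widehat\Sigma_l$ is bounded, Bernstein's inequality shows that the average over $j$ of a function with at most quadratic growth is within $Q^{-17}$ of its conditional mean, except with probability $2e^{-cQ^2}$. For such covariances, the first expression in \eqref{eq:arccos} is a Lipschitz function of the covariance and the second is $\frac12$-H\"older. By induction, $\widehat\Sigma_l=\Sigma_l+O(Q^{-17})$ on $\{x,y\}^2$, and
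\[
p^{-1}\tr(D_l(x)D_l(y))=\dot\Sigma_l(x,y)+O(Q^{-8}),\qquad \#\{j:|h_{l,j}(x)|\le Q^{-10}\}\le2Q^{26}.
\]

\emph{Step 2: backward pass.} Let $l<L$ and let $P$ be the orthogonal projection on the span of $a_l(x)$ and $a_l(y)$. At both inputs, $u_l$ is the image of $W_L^\top$ by a matrix of norm $O(1)$ which depends only on the hidden layers. Conditioning on these layers gives $\max_j|u_{l,j}|\le Q$ and $|Pu_l|\le Q$.

Let $\widetilde W=W_{l+1}(I-P)+W'P$, where $W'$ is an independent copy of $W_{l+1}$. This is a standard Gaussian matrix. It is independent of $W_{l+1}P$ and of all the other parameters, which together determine $P$, $D_l$ and $g_{l+1}$ at $x$ and $y$. Put $\widetilde u=\widetilde W^\top g_{l+1}$. Then $|u_l-\widetilde u|=|P(u_l-\widetilde u)|\le2Q$. Replacing $u_l$ by $\widetilde u$ and applying Bernstein's inequality to the columns of $\widetilde W$, we get
\[
g_l(x)\cdot g_l(y)=p^{-1}\tr(D_l(x)D_l(y))\;g_{l+1}(x)\cdot g_{l+1}(y)+O(Q^{-17}).
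\]
With \eqref{eq:gram} and Lemma~\ref{lem:kernel}, this proves the first two claims.

\emph{Step 3: perturbation.} Let primes refer to $\theta^0+v$. By induction, $|h_l'-h_l|\lesssim Q^3$ and $|a_l'-a_l|\lesssim Q^{-15}$. So $D_l'$ and $D_l$ differ in at most $2Q^{26}+O(Q^6/Q^{-20})$ entries, and $|(D_l'-D_l)u_l|\lesssim Q^{14}$. It follows that $|g_l'-g_l|\lesssim|g_{l+1}'-g_{l+1}|+Q^{-4}$, which gives the bound on the gradient. The last bound follows, since a locally Lipschitz function on a ball has for Lipschitz constant the essential supremum of its gradient.
\end{proof}

\subsection{The Gram matrix of a sample}

We call $(x_1,\dots,x_M)\in\B^M$ a \emph{regular sample} if the conclusions of Lemma~\ref{lem:wide} hold for all pairs $(x_m,x_{m'})$. For $u\in\R^M$, let $\P_Mu=M^{-1}\sum_mu_m$. We equip $\R^M$ with the inner product $\langle u,u'\rangle=\P_M(uu')$ and its norm $\|\cdot\|$. Put
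\[
\chi_m=\chi(x_m),\quad Sv=(\chi_m\cdot v)_m,\quad S^*u=\frac1M\sum_mu_m\chi_m,\quad G=SS^*,\quad H=S^*S .
\]
For $t\ge1$, define a matrix $0\le A\le I$ and a norm $[\cdot]\le\|\cdot\|$ by
\[
A^2=tG(I+tG)^{-1},\qquad [u]^2=\langle u,(I+tG)^{-1}u\rangle=\min_w\big(\|u-Sw\|^2+|w|^2/t\big).
\]
Informally, $\|Au\|$ measures the part of $u$ that is learnt in time $t$, and $[u]$ the part that is not. Let $\gamma=r/(r+1)$.

\begin{lemma}\label{lem:gram}
For a regular sample and $1\le t\le Q$, the following holds.
\begin{enumerate}[(i)]
\item $\tr A^2\lesssim t^\gamma$.
\item For $R\le\sqrt t$ and $\delta>0$, the set $\{(\Phi_p(x_m;\theta^0+v))_m:|v|\le R\}$ is covered by at most $\exp(c(R/\delta)^{2\gamma})$ balls of radius $\delta+c/Q$.
\item $[(f(x_m))_m]\lesssim\|f\|_*/\sqrt t$ for $f\in C_c^\infty(\R^r)$.
\item For $0<\delta\le1$, call $m$ \emph{isolated} if $|x_m-x_{m'}|>\delta$ for all $m'\ne m$. Let $\Pi$ be the projection on the isolated coordinates. Then
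\[
(1-Q^{-3})[u]^2\le\|u-\Pi u\|^2+\frac{\|\Pi u\|^2}{1+ct\delta/M}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G$. Cut $[-1,1]^r$ into at most $J$ cubes of diameter $O(J^{-1/r})$ and choose one sample point in each non empty cube. We have $|\chi_m-\chi_{m'}|^2\lesssim|x_m-x_{m'}|+Q^{-4}$. Projecting all the $\chi_m$ on the span of the chosen ones, we obtain
\begin{equation}\label{eq:eig}
\sum_{i>J}\lambda_i\lesssim J^{-1/r}+Q^{-4},\qquad\text{hence}\qquad\lambda_i\lesssim i^{-1/\gamma}+Q^{-4}.
\end{equation}
Since $\tr A^2\le J+t\sum_{i>J}\lambda_i$, the choice $J=\lceil t^\gamma\rceil$ gives (i).

By Lemma~\ref{lem:wide} and \eqref{eq:eig}, the set in (ii) lies within $O(RQ^{-2})$ of an ellipsoid with semi-axes $s_i=cRi^{-1/(2\gamma)}$. We may regard it as having infinitely many axes. Keep the $J\lesssim(R/\delta)^{2\gamma}$ axes with $s_i>\delta/2$. By comparing volumes, their ellipsoid has a $\delta/2$-net of size at most
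\[
\prod_{i\le J}\frac{6s_i}{\delta}\le3^J\prod_{i\le J}\Big(\frac{J+1}{i}\Big)^{1/(2\gamma)}\le e^{cJ}.
\]
This is a $\delta$-net of the whole ellipsoid, which proves (ii).

The matrix $G$ is within $\kappa Q^{-4}$ of $(\cK(x_m,x_{m'})/M)$ in operator norm. So \eqref{eq:sobolev} gives
\begin{equation}\label{eq:dual}
\langle f,u\rangle^2\lesssim\|f\|_*^2\,\langle u,(G+Q^{-4}I)u\rangle .
\end{equation}
Taking $u=(I+tG)^{-1}f$ proves (iii). For (iv), we interpolate by disjoint bumps, as in \citet{rakhlin19}. Let $\varphi$ be smooth and supported in $\B/2$, with $\varphi(0)=1$. Let $f$ be the sum of $u_m\varphi((\cdot-x_m)/\delta)$ over the isolated $m$. Its values on the sample are $\Pi u$, and
\[
\|f\|_*^2\le\|f\|_{L^2}\|f\|_{H^{r+1}}\lesssim M\|\Pi u\|^2/\delta .
\]
By \eqref{eq:dual}, $G+Q^{-4}I\ge c\delta\Pi/M$. Hence $I+tG\ge(1-Q^{-3})(I+ct\delta\Pi/M)$, and we take inverses.
\end{proof}

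\section{The algorithm}\label{sec:algo}

Draw $M$ independent paths $(X_n^{(m)},Z_n^{(m)})_n$, the parameter $\theta^0$, and indices $I_{n,k}$ uniform on $\{1,\dots,M\}$, all independent. Start from $\widehat\theta_N=\theta^0$ and $Y_N^{(m)}=Z_N^{(m)}$. For $n=N-1,\dots,1$, put $\theta_{n,0}=\widehat\theta_{n+1}$ and, for $0\le k<K$,
\begin{equation}\label{eq:sgd}
\theta_{n,k+1}=\theta_{n,k}-\eta\big(\Phi_p(X_n^{(m)};\theta_{n,k})-Y_{n+1}^{(m)}\big)\nabla\Phi_p(X_n^{(m)};\theta_{n,k}),\qquad m=I_{n,k}.
\end{equation}
Keep the last iterate $\widehat\theta_n=\theta_{n,K}$ and update the cash flows:
\[
\hC_n^{(m)}=\Phi_p(X_n^{(m)};\widehat\theta_n),\qquad
Y_n^{(m)}=Z_n^{(m)}\ind{Z_n^{(m)}\ge\hC_n^{(m)}}+Y_{n+1}^{(m)}\ind{Z_n^{(m)}<\hC_n^{(m)}}.
\]
The price estimator is
\[
U_0^{p,M}=\max\Big(Z_0,\frac1M\sum_{m=1}^MY_1^{(m)}\Big).
\]

\begin{remark}
This is the estimator of \citet{LL21}, with their exact minimization replaced by \eqref{eq:sgd}. The warm start is the one used in their experiments. There is no constraint on the weights, no penalty, no truncation and no resimulation. The number of epochs is $K/M$.
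\end{remark}

\section{Convergence of the algorithm}\label{sec:cv}

\subsection{Notation and assumptions}

The parameters $p$, $\eta$ and $K\ge3$ are functions of $M$. Limits are taken as $M\to\infty$, and inequalities are stated for $M$ large enough. We put
\[
t=\eta K,\qquad \nu=\sqrt{\eta\log K},
\]
and we assume throughout this section that
\begin{itemize}
\item[($\mathcal H$-1)] $t\to\infty$ and $\nu\to0$;
\item[($\mathcal H$-2)] $p\ge\max(t,\log M)^{36}$.
\end{itemize}
The absence of ties is assumed only where we say so:
\begin{itemize}
\item[($\mathcal H$-3)] $\P(Z_n=C_n)=0$ for $1\le n\le N-1$.
\end{itemize}

Let $\Delta_n=U_n-C_{n-1}$. Let $\Gamma\in L^2$ be the maximum of all the $|Z_n|$, $|C_n|$ and $|\Delta_n|$, and let $\Gamma_b=\Gamma\ind{\Gamma>b}$. Inside $\|\cdot\|$, $[\cdot]$ and $\P_M$, a function of the path stands for the vector of its $M$ copies. We write $S_n$, $A_n$ and $[\cdot]_n$ for the objects attached to the sample $(X_n^{(m)})_m$, $1\le n<N$, with $A_n=0$ if that sample is not regular. We let $A_0$ be the orthogonal projection on constant vectors. Finally, put
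\[
\Phi_n^0=(\Phi_p(X_n^{(m)};\theta^0))_m,\qquad y_n=Y_{n+1}-\Phi_n^0,\qquad \hv_n=\widehat\theta_n-\theta^0 .
\]
Each layer adds at most $1$ to the second moment of its outputs, so $\E\,\Phi_p(x;\theta^0)^2\le L+1$ on $\B$. As $|Y_n|\le\Gamma$, we have $\E\|y_n\|\lesssim1$.

Let $\Omega_N$ be the event that the samples of all dates $1,\dots,N-1$ are regular, and
\[
\Omega_n=\Omega_{n+1}\cap\Big\{\eta\sum_{k<K}|y_n(I_{n,k})|\le Q^2\Big\},\qquad \E_n\xi=\E[\xi\mathbf 1_{\Omega_n}].
\]
Lemma~\ref{lem:wide}, ($\mathcal H$-2) and Markov's inequality give $\P(\Omega_1^c)\lesssim1/Q$. Let $\cG_n$ be generated by the paths, $\theta^0$ and the indices used at dates $\ge n$. Then $\Omega_n$, $Y_n$ and $\hv_n$ are $\cG_n$-measurable.

\subsection{Stochastic gradient approximation of conditional expectations}

We begin with the linearized iteration. Fix a regular sample, $y\in\R^M$ and $v_0$. With independent uniform indices $I_k$, which are the only randomness in the next two lemmas, let
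\begin{equation}\label{eq:lin}
v_{k+1}=v_k-\eta\rho_k(I_k)\chi_{I_k},\qquad\rho_k=Sv_k-y,\qquad B=\|y\|+|v_0|/\sqrt t .
\end{equation}
The first lemma compares these iterates with their mean, as in \citet{lin17}; see \citet{varre21} for related bounds on the last iterate.

\begin{lemma}\label{lem:lin}
We have $\E\rho_k=(I-\eta G)^k\rho_0$. For $K/2\le k\le K$,
\begin{equation}\label{eq:fluct}
\E\|\rho_k\|\lesssim B,\qquad\E\|\rho_k-\E\rho_k\|\lesssim\nu B,\qquad\E|S^*\rho_k|\lesssim(\nu+t^{-1/2})B .
\end{equation}
For every $s\in\R^M$,
\begin{equation}\label{eq:oracle}
\E\Big(\|Sv_K-s\|+\frac{|v_K|}{\sqrt t}\Big)\lesssim\frac{|v_0|}{\sqrt t}+[s]+\|A(y-s)\|+\nu\|y\| .
\end{equation}
\end{lemma}

\begin{proof}
The vectors $\zeta_k=\rho_k(I_k)\chi_{I_k}-S^*\rho_k$ are martingale increments with $\E|\zeta_k|^2\le\kappa\E\|\rho_k\|^2$, and $v_{k+1}=(I-\eta H)v_k+\eta S^*y-\eta\zeta_k$. This gives the formula for $\E\rho_k$ and
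\begin{equation}\label{eq:mart}
v_k-\E v_k=-\eta\sum_{j<k}(I-\eta H)^{k-1-j}\zeta_j .
\end{equation}
We may assume $8\kappa\nu^2\le1$. Then $0\le\eta H\le I$, so $|H(I-\eta H)^{j}|\le1/(\eta(j+1))$. Hence, for $k\le K$,
\[
\|\E\rho_k\|^2\le B^2\frac{K+1}{k+1},\qquad\E\|\rho_k-\E\rho_k\|^2\le\kappa\eta\sum_{j<k}\frac{\E\|\rho_j\|^2}{k-j}.
\]
Since $\sum_{j<k}\frac1{(j+1)(k-j)}\le\frac{4\log K}{k+1}$, induction yields
\[
\E\|\rho_k\|^2\le2B^2\frac{K+1}{k+1},\qquad\E\|\rho_k-\E\rho_k\|^2\le8\kappa\nu^2B^2\frac{K+1}{k+1}.
\]
Moreover, $|S^*\E\rho_k|=|(I-\eta H)^k(Hv_0-S^*y)|\lesssim B/\sqrt t$ for $k\ge K/2$. This proves \eqref{eq:fluct}. From \eqref{eq:mart}, we also get $\E|v_K-\E v_K|^2\lesssim t\nu^2B^2$.

It remains to prove \eqref{eq:oracle} with $\E v_K$ in place of $v_K$. Let $w$ attain the minimum defining $[s]$. Then
\[
\E v_K-w=(I-\eta H)^K(v_0-w)+q(H)S^*(y-Sw),
\]
where $0\le q(\lambda)=\eta\sum_{j<K}(1-\eta\lambda)^j\le2t/(1+t\lambda)$. In the norm $(\|Sv\|^2+|v|^2/t)^{1/2}$, the spectral theorem bounds the two terms by $\sqrt{2/t}\,|v_0-w|$ and $2\|A(y-Sw)\|$. We conclude because $\|s-Sw\|$ and $|w|/\sqrt t$ are at most $[s]$.
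\end{proof}

The second lemma shows that the algorithm creates its own margin, of order $\sqrt\eta$. Think of $z$ as the payoff and of $y$ as the future cash flow. The quantity $T$ measures how much the cash flows would change if all the close decisions were reversed.

\begin{lemma}\label{lem:anti}
For $z\in\R^M$ and $\sqrt\eta\le\eps\le1$, let
\[
T=\P_M\big(\min(1,|z-y|)\,\ind{|Sv_K-z|\le\eps\sqrt\eta}\big).
\]
Then $\E T\lesssim(1+B)(\eps^{1/4}+\nu+t^{-1/2})$.
\end{lemma}

\begin{proof}
Let $J=\lceil\eps/\eta\rceil$ and $k_0=K-J$. Then $\eps\le\eta J\le2\eps$, and $k_0\ge K/2$ once $t\ge4$. Let $\E'$ and $\P'$ be conditional on the first $k_0$ steps. Put
\[
\rho=\rho_{k_0},\qquad s=\|\rho\|,\qquad\mu=\P_M|\rho|,\qquad d=|S^*\rho| .
\]

\emph{Step 1: the last $J$ steps are close to a random walk.} We have $\|\rho_{k+1}-\rho_k\|\le\kappa\eta|\rho_k(I_k)|$. By Minkowski's inequality and induction, for $k_0\le k\le K$,
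\begin{equation}\label{eq:freeze}
(\E'\|\rho_k-\rho\|^2)^{1/2}\le((1+\kappa\eta)^J-1)s\lesssim\eps s .
\end{equation}
Let $\zeta_k^\circ=\rho(I_k)\chi_{I_k}-S^*\rho$. By \eqref{eq:freeze} and $|(I-\eta H)^j-I|\le2\kappa\eps$ for $j\le J$, the martingale increments $(I-\eta H)^{K-1-k}\zeta_k-\zeta_k^\circ$ have norm $O(\eps s)$ in $L^2(\P')$. Fix $m$ and use \eqref{eq:mart} started at $k_0$. We obtain
\[
\chi_m\cdot v_K=a-\eta\sum_{k=k_0}^{K-1}\xi_k+\mathcal R,\qquad\xi_k=\rho(I_k)\,\chi_m\cdot\chi_{I_k},
\]
where $a$ is constant under $\P'$ and $\E'|\mathcal R|\lesssim\eta\sqrt J\eps s$. In particular, $\P'(|\mathcal R|>\eps\sqrt\eta)\lesssim s\sqrt\eps$.

\emph{Step 2: the walk is spread out if $\mu>4\sqrt\kappa\,d$.} Under $\P'$, the $\xi_k$ are i.i.d. Since $\frac12\le\chi_m\cdot\chi_{m'}\le\kappa$, they satisfy $\E'|\xi|\ge\mu/2$, $|\E'\xi|\le\sqrt\kappa\,d$ and $\E'\xi^2\le\kappa^2s^2$. For two independent copies, $\E'|\xi-\xi'|\ge\E'|\xi-\E'\xi|\ge\mu/4$. Let $\mathcal Q(\xi,\lambda)=\sup_x\P'(x\le\xi\le x+\lambda)$. The Paley--Zygmund inequality gives
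\[
2(1-\mathcal Q(\xi,\mu/8))\ge\P'(|\xi-\xi'|>\mu/8)\ge c\mu^2/s^2 .
\]
For a sum of $J$ i.i.d.\ variables, the Kolmogorov--Rogozin inequality \citep{rogozin61} states that $\mathcal Q(\sum\xi_k,\lambda)\le c\,(J(1-\mathcal Q(\xi,\lambda)))^{-1/2}$, with an absolute constant. Cover an interval of length $4\eps/\sqrt\eta$ by intervals of length $\mu/8$. Using $\eta\le\eps^2$, we get
\[
\pi_m:=\P'(|\chi_m\cdot v_K-z_m|\le\eps\sqrt\eta)
\lesssim s\sqrt\eps+\Big(1+\frac{\eps}{\mu\sqrt\eta}\Big)\frac s\mu\sqrt{\frac\eta\eps}
\lesssim s\sqrt\eps\,(1+1/\mu)^2 .
\]

\emph{Step 3.} On the event defining $\pi_m$, we have $|z_m-y_m|\le\eps+|\rho_K(m)|$. By \eqref{eq:freeze},
\[
\E'T\lesssim\eps+\eps s+\min(1,\mu)\max_m\pi_m .
\]
If $\mu\le4\sqrt\kappa\,d$, the last term is $O(d)$. Otherwise it is $O(\sqrt s\,\eps^{1/4})$, because $\pi_m\le\sqrt{\pi_m}$ and $\min(1,\mu)(1+1/\mu)\le2$. Thus $\E'T\lesssim(1+s)\eps^{1/4}+d$, and \eqref{eq:fluct} ends the proof.
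\end{proof}

We return to the network. Let $v_{n,K}$ be the last iterate of \eqref{eq:lin} for the sample of date $n$, with $y=y_n$, $v_0=\hv_{n+1}$ and $I_k=I_{n,k}$.

\begin{lemma}\label{lem:couple}
On $\Omega_n$, we have $|\hv_n-v_{n,K}|\lesssim1/Q$, and every coordinate of $\hC_n-\Phi_n^0-S_nv_{n,K}$ is $O(1/Q)$.
\end{lemma}

\begin{proof}
Let $w_k=\theta_{n,k}-\theta^0$ and $m=I_{n,k}$. If $|w_k|\le Q^3$, Lemma~\ref{lem:wide} turns \eqref{eq:sgd} into
\[
w_{k+1}=(I-\eta\chi_m\chi_m^\top)w_k+\eta y_n(m)\chi_m+\mathcal R_k,\qquad|\mathcal R_k|\lesssim\eta Q^{-4}(|w_k|+|y_n(m)|).
\]
The matrix $I-\eta\chi_m\chi_m^\top$ has norm at most $1$, so $|w_{k+1}|\le(1+c\eta Q^{-4})|w_k|+c\eta|y_n(m)|$. Apply this successively to all the steps of the dates $N-1,\dots,n$, starting from $0$. On $\Omega_n$, the iterates remain $O(Q^2)$, so the condition $|w_k|\le Q^3$ never fails. Therefore
\[
|\hv_n-v_{n,K}|\le\sum_k|\mathcal R_k|\lesssim tQ^{-2}\le1/Q .
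\]
The second claim follows from Lemma~\ref{lem:wide}.
\end{proof}

\begin{proposition}\label{prop:reg}
Let $1\le n<N$. We have $\E_N[\Phi_n^0]_n\lesssim t^{-1/(2r+2)}$. For every $\cG_{n+1}$-measurable $s\in\R^M$,
\[
\E_n\Big(\|\hC_n-s\|+\frac{|\hv_n|}{\sqrt t}\Big)\lesssim
\E_{n+1}\Big(\frac{|\hv_{n+1}|}{\sqrt t}+[s]_n+\|A_n(Y_{n+1}-s)\|\Big)+\nu+t^{-1/(2r+2)} .
\]
\end{proposition}

\begin{proof}
Let $G'$ be the matrix of $\widehat\Sigma_L/M$ on the sample of date $n$. By \eqref{eq:gram}, $G'\le G$, so $[u]_n^2\le\langle u,(I+tG')^{-1}u\rangle$. Given the paths and the initial hidden layers, $\Phi_n^0$ is centered Gaussian with covariance $MG'$. The conditional mean of $[\Phi_n^0]_n^2$ is thus at most $\beta=\tr(G'(I+tG')^{-1})$. On $\Omega_N$, Lemma~\ref{lem:gram}(i) gives $\beta\le\tr A_n^2/t\le ct^{-1/(r+1)}$. The event $\{\beta\le ct^{-1/(r+1)}\}$ contains $\Omega_N$ and is determined by the conditioning, which proves the first claim.

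For the second, apply \eqref{eq:oracle} to $s-\Phi_n^0$, conditionally on $\cG_{n+1}$ and on the event $\Omega_{n+1}$. Then use Lemma~\ref{lem:couple} on $\Omega_n$, and $1/Q\le1/t$.
\end{proof}

Taking $s=0$, we find by induction that
\begin{equation}\label{eq:apriori}
\E_n|\hv_n|\lesssim\sqrt t .
\end{equation}
Now take $s=C_n$. Put $e_N=0$ and
\[
e_n=\E_n\Big(\|\hC_n-C_n\|+\frac{|\hv_n|}{\sqrt t}\Big),\qquad
\omega_n(t)=\inf_{f\in C_c^\infty}\Big(\big(\E|C_n-f(X_n)|^2\big)^{1/2}+\frac{\|f\|_*}{\sqrt t}\Big).
\]
Since $C_c^\infty$ is dense in $L^2$ of any probability measure on $\R^r$, we have $\omega_n(t)\to0$. By Lemma~\ref{lem:gram}(iii), $\E_N[C_n]_n\lesssim\omega_n(t)$. Hence
\begin{equation}\label{eq:rec}
e_n\lesssim e_{n+1}+\omega_n(t)+\nu+t^{-1/(2r+2)}+\Lambda_n,\qquad\Lambda_n=\E_{n+1}\|A_n(Y_{n+1}-C_n)\| .
\end{equation}
We define $\Lambda_0$ by the same formula, so that
\begin{equation}\label{eq:price}
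\E_1|U_0^{p,M}-U_0|\le\Lambda_0 .
\end{equation}

\subsection{Convergence of the Monte Carlo approximation}

\subsubsection{The effect of reusing the paths}

We have to bound $\Lambda_n$, although the coordinates of $Y_{n+1}-C_n$ are neither independent nor centered. We use the Doob decomposition of $U$. On one path, take any numbers $f_{n+1},\dots,f_{N-1}$. Let $\tau$ be the first date $j>n$ with $Z_j\ge f_j$, and $\tau=N$ if there is none. Summing the increments of $U$ in \eqref{eq:dpp} gives
\begin{equation}\label{eq:doob}
Z_\tau=C_n+\sum_{k=n+1}^N\Delta_k\ind{\tau\ge k}-V,\qquad0\le V\le\sum_{j=n+1}^{N-1}\min(|f_j-C_j|,2\Gamma).
\end{equation}
Indeed, $V=\sum_{n<j<\tau}(Z_j-C_j)^++(C_\tau-Z_\tau)^+\ind{\tau<N}$. This identity does not require $\tau$ to be a stopping time.

\begin{proposition}\label{prop:ties}
Assume that $p\ge\eta^{-36}$. For $0\le n<N$, $b\ge1$, $0<\lambda\le1$ and $\eta^{1/4}\le\eps\le1$,
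\[
\Lambda_n\lesssim b\bigg(\frac1\lambda\sum_{j>n}e_j+\eps^{1/8}+\nu^{1/2}+t^{-1/4}+\Big(\frac{t+\lambda^2\eps^{-4}K}{M^{1+1/r}}\Big)^{\gamma/2}\bigg)+(\E\Gamma_b^2)^{1/2}.
\]
\end{proposition}

\begin{proof}
In this proof, $j$ ranges over $n<j<N$.

\emph{Step 1: reduction to finitely many exercise rules.} Let $\delta=\eps^2\sqrt\eta$, so that $\delta\ge\eta\ge1/Q$. By Lemma~\ref{lem:gram}(ii), the outputs on the sample of date $j$ of the networks with $|v|\le\lambda\sqrt t$ have an $O(\delta)$-net $\mathcal N_j\subset\R^M$ with
\begin{equation}\label{eq:net}
\log\#\mathcal N_j\lesssim(\lambda^2\eps^{-4}K)^\gamma .
\end{equation}
We choose it as a measurable function of $\theta^0$ and of the sample of date $j$ alone, with $\mathcal N_j=\{0\}$ if that sample is not regular.

Let $\Omega'$ be the part of $\Omega_{n+1}$ on which $|\hv_j|\le\lambda\sqrt t$ for all $j$. The rest of $\Omega_{n+1}$ has probability at most $\sum_je_j/\lambda$. Since $\|Y_{n+1}-C_n\|\le2b+2\|\Gamma_b\|$, its contribution to $\Lambda_n$ obeys the stated bound.

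On $\Omega'$, pick $f_j\in\mathcal N_j$ with $\|f_j-\hC_j\|\lesssim\delta$. Let $\tau$ and $\widetilde Y=Z_\tau$ be the exercise dates and cash flows produced by the thresholds $f_j$. By \eqref{eq:doob},
\begin{equation}\label{eq:split}
\|A_n(Y_{n+1}-C_n)\|\le\|V\|+\|Y_{n+1}-\widetilde Y\|+\sum_{k>n}\|A_n(\Delta_k\ind{\tau\ge k})\|,
\end{equation}
and $\E[\|V\|\mathbf 1_{\Omega'}]\lesssim\sum_je_j+\delta$.

\emph{Step 2: the cash flows change little.} Let $\mathcal D_j$ be the set of paths on which $f_j$ and $\hC_j$ give different decisions. By backward induction on the date,
\[
|Y_{n+1}-\widetilde Y|\le\sum_j|Z_j-Y_{j+1}|\mathbf 1_{\mathcal D_j}.
\]
On $\mathcal D_j$, we have $|Z_j-\hC_j|\le|f_j-\hC_j|$. The right hand side exceeds $\eps\sqrt\eta/2$ on a fraction $O(\eps^2)$ of the paths. On the other paths of $\mathcal D_j$, Lemma~\ref{lem:couple} gives $|S_jv_{j,K}-(Z_j-\Phi_j^0)|\le\eps\sqrt\eta$, because $1/Q\le\eta^{1/4}\eps\sqrt\eta$. Therefore
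\[
\P_M\min(1,|Y_{n+1}-\widetilde Y|)\lesssim\eps^2+\sum_jT_j,
\]
where $T_j$ is the quantity of Lemma~\ref{lem:anti} at date $j$, with $z=Z_j-\Phi_j^0$. Applying that lemma given $\cG_{j+1}$ and using \eqref{eq:apriori}, we get $\E_{j+1}T_j\lesssim\eps^{1/4}+\nu+t^{-1/2}$. Now $x^2\le4b^2\min(1,x)+4\Gamma_b^2$ for $0\le x\le2\Gamma$. So, by Jensen's inequality,
\[
\E\big[\|Y_{n+1}-\widetilde Y\|\mathbf 1_{\Omega'}\big]\lesssim b(\eps^{1/8}+\nu^{1/2}+t^{-1/4})+(\E\Gamma_b^2)^{1/2}.
\]

\emph{Step 3: the martingale terms.} Fix $k>n$. Let $\Delta_k'$ be $\Delta_k\ind{|\Delta_k|\le b}$ minus its conditional mean given $\cF_{k-1}$. Then $\E\|\Delta_k-\Delta_k'\|^2\le\E\Gamma_b^2$. Condition on $\theta^0$ and on all the paths up to date $k-1$. This fixes $A_n$. It also fixes the set $\mathcal A$ of all vectors $\prod_{n<j<k}\ind{Z_j<f_j}$ with $f_j\in\mathcal N_j$, to which $\ind{\tau\ge k}$ belongs.

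For $a\in\mathcal A$, the coordinates of $a\Delta_k'$ are conditionally independent and centered, and each lies in an interval of length $2b$. Following \citet{hsu12}, introduce an independent standard Gaussian vector $g$. Conditionally, Hoeffding's lemma gives
\[
\E\exp\frac{|A_n(a\Delta_k')|^2}{4b^2}=\E\exp\frac{g\cdot A_n(a\Delta_k')}{\sqrt2\,b}\le\E\exp\frac{|A_ng|^2}4\le\exp\frac{\tr A_n^2}2 .
\]
Sum over $a$ and use Jensen's inequality, Lemma~\ref{lem:gram}(i) and \eqref{eq:net}. We obtain
\[
\E\max_{a\in\mathcal A}\|A_n(a\Delta_k')\|^2\lesssim\frac{b^2}M\big(t^\gamma+(\lambda^2\eps^{-4}K)^\gamma\big).
\]
Since $M=(M^{1+1/r})^\gamma$, this bounds the last term of \eqref{eq:split} as required.
\end{proof}

\subsubsection{The law of large numbers and its threshold}

\begin{theorem}\label{thm:main}
Fix the dimension $r$ and assume {\rm($\mathcal H$-1)} and {\rm($\mathcal H$-2)}.
\begin{enumerate}[(i)]
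\item We have $U_0^{p,M}\to U_0$ in $L^2$ in every model satisfying {\rm($\mathcal H$-3)} if and only if
\[
\eta K=o(M^{1+1/r}).
\]
In that case, $\E\|Y_n-Z_{\tau_n}\|^2\to0$ for $1\le n\le N$ in each of these models.
\item If $K=O(M^{1+1/r})$ and $p\ge\eta^{-36}$, then $U_0^{p,M}\to U_0$ in $L^2$ in every model.
\item If $\eta K/M^{1+1/r}\to\infty$ and each of $X_1,\dots,X_{N-1}$ has a density, then
\[
U_0^{p,M}\longrightarrow\max\Big(Z_0,\E\max_{1\le n\le N}Z_n\Big)\quad\text{in }L^2 .
\]
\end{enumerate}
Under the convergence conditions of (i) or (ii), $e_n\to0$ for $1\le n<N$. In particular, $\|\hC_n-C_n\|\to0$ in probability.
\end{theorem}

\begin{proof}
The variables $(U_0^{p,M})^2\le\|\Gamma\|^2$ are uniformly integrable, so convergence of the price in probability is equivalent to convergence in $L^2$. Recall also that $\P(\Omega_1)\to1$.

\emph{Step 1: proof of (ii).} Here $t=o(M^{1+1/r})$, since $\eta\to0$. Suppose that $e_j\to0$ for all $j>n$. In Proposition~\ref{prop:ties}, let $M\to\infty$, then $\lambda\to0$, then $\eps\to0$, and finally $b\to\infty$. This shows that $\Lambda_n\to0$. If $n\ge1$, then $e_n\to0$ by \eqref{eq:rec}. By backward induction $\Lambda_0\to0$, and \eqref{eq:price} concludes.

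\emph{Step 2: sufficiency in (i).} Suppose again that $e_j\to0$ for all $j>n$. For any $\delta>0$, the fraction of paths with $Y_{n+1}\ne Z_{\tau_{n+1}}$ is at most
\[
\sum_{n<j<N}\Big(\P_M\ind{|Z_j-C_j|\le\delta}+\|\hC_j-C_j\|/\delta\Big).
\]
By ($\mathcal H$-3), this fraction tends to $0$ in probability. Both cash flows are bounded by $\Gamma\in L^2$, so $\E\|Y_{n+1}-Z_{\tau_{n+1}}\|^2\to0$. Given $\theta^0$ and the sample of date $n$, the coordinates of $\xi=Z_{\tau_{n+1}}-C_n$ are independent and centered. Thus, for every $b$,
\[
\E\|A_n\xi\|^2=\frac1M\sum_m\E[(A_n^2)_{mm}\xi_m^2]\lesssim\frac{b^2t^\gamma}M+\E\Gamma_b^2 .
\]
As $t^\gamma=o(M)$, we get $\Lambda_n\to0$ and conclude as in Step~1.

\emph{Step 3: proof of (iii).} Choose $\delta=o(M^{-1/r})$ such that $t\delta/M\to\infty$. Given $X_n^{(1)}=x$, the probability that the index $1$ is not isolated at date $n$ is at most $M\P(|X_n-x|\le\delta)$. By Lebesgue's differentiation theorem, this tends to $0$ for almost every $x$. By exchangeability, $\E\|\Gamma-\Pi\Gamma\|^2\to0$. Since $|Y_{n+1}|\le\Gamma$, Lemma~\ref{lem:gram}(iv) gives $\E_N[Y_{n+1}]_n\to0$.

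Apply Proposition~\ref{prop:reg} with $s=Y_{n+1}$. By backward induction, $\E_n(\|\hC_n-Y_{n+1}\|+|\hv_n|/\sqrt t)\to0$ for all $n$. On each path, $0\le\max(Z_n,Y_{n+1})-Y_n\le|\hC_n-Y_{n+1}|$, and therefore
\[
0\le\max_{1\le n\le N}Z_n-Y_1\le\sum_{n=1}^{N-1}|\hC_n-Y_{n+1}| .
\]
The usual law of large numbers ends this step.

\emph{Step 4: necessity in (i).} Suppose that $t/M^{1+1/r}$ is bounded away from $0$ along a subsequence, to which we restrict. Let $N=2$ and let $X_1,X_2$ be independent and uniform on $\B$. Let $Z_0=-1$ and $Z_1=z\in[-1,1]$, and let $Z_2=\xi$ be the sign of the first coordinate of $X_2$. Then $C_1=0$ and $U_0=z^+$, and ($\mathcal H$-3) holds if $z\ne0$.

The vector $\hC_1$ does not depend on $z$. Let $\overline C$ be its truncation to $[-1,1]$. We have $U_0^{p,M}(z)=\P_M(\xi+(z-\xi)\ind{z\ge\hC_1})$. We integrate over the threshold $z$, as in the representation of scoring rules by \citet{schervish89}:
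\begin{equation}\label{eq:mix}
\int_{-1}^1\big(U_0^{p,M}(z)-z^+\big)\,dz=\P_M\xi+\tfrac12\big(1-\|\overline C-\xi\|^2\big).
\end{equation}
Since $(1-\eta\lambda)^{2K}\le1/(1+t\lambda)$, we have $\|(I-\eta G)^Ky_1\|\le[y_1]_1\le[\xi]_1+[\Phi_1^0]_1$. Lemmas~\ref{lem:lin} and~\ref{lem:couple} with $v_0=0$, and Proposition~\ref{prop:reg}, then give
\[
\|\overline C-\xi\|\le\|\hC_1-\xi\|\le[\xi]_1+o_\P(1).
\]
Take $\delta=M^{-1/r}/2$ in Lemma~\ref{lem:gram}(iv). As $t\delta/M$ is bounded below, there is $c_0>0$ such that $[\xi]_1^2\le1-c_0\|\Pi\xi\|^2+o_\P(1)$. Moreover, $\E\|\Pi\xi\|^2\ge1-M\delta^r\ge1/2$ and $\|\overline C-\xi\|\le2$. So the expectation of \eqref{eq:mix} has lower limit at least $c_0/4$. By dominated convergence, $\E U_0^{p,M}(z)$ cannot tend to $z^+$ for every $z\ne0$.
\end{proof}

\begin{remark}
Part (i) implies that the first two empirical moments of $Y_n$ converge to those of $Z_{\tau_n}$. These are the quantities in the theorem of \citet{LL21}, now with the optimal policy in the limit. The bound on $K$ in (ii) is optimal up to a logarithm. Indeed, if $K/(M^{1+1/r}\log M)\to\infty$, the step $\eta=M^{1+1/r}/K$ satisfies ($\mathcal H$-1), and convergence fails in some model by (i).
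\end{remark}

The trained networks also give an asymptotically optimal exercise rule on new paths.

\begin{corollary}
Assume the convergence conditions of Theorem~\ref{thm:main}(i) or (ii). On a path $X$ independent of the training, let $\widehat\tau$ be the first date $n\in\{1,\dots,N-1\}$ with $Z_n\ge\Phi_p(X_n;\widehat\theta_n)$, and $\widehat\tau=N$ if there is none. Then $\max(Z_0,\E[Z_{\widehat\tau}|\cG_1])\to U_0$ in $L^1$.
\end{corollary}

\begin{proof}
Consider the functions $f_v=\min(1,|\Phi_p(\cdot;\theta^0+v)-\psi_n|)$ with $|v|\le\sqrt t$. Fix $\delta>0$. Since $t^\gamma=o(M)$, Lemma~\ref{lem:gram}(ii) shows that their restrictions to a regular sample have a $(\delta+o(1))$-net of size $e^{o(M)}$. Their Rademacher average is thus at most $\delta+o(1)$. As $\delta$ is arbitrary, symmetrization given $\theta^0$ shows that their empirical and true means at date $n$ differ by $o_\P(1)$, uniformly in $v$.

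Since $e_n\to0$, we have $\P(|\hv_n|\le\sqrt t)\to1$, and the empirical mean of $f_{\hv_n}$ tends to $0$. Hence $\Phi_p(X_n;\widehat\theta_n)\to C_n$ in probability. In \eqref{eq:doob} with $n=0$ and $\tau=\widehat\tau$, the martingale term has mean zero given $\cG_1$, and $\E V\to0$ by dominated convergence.
\end{proof}

Finally, the error bounds are quantitative. For instance, one epoch gives a polynomial rate whose exponent depends neither on the number of dates nor on the depth.

\begin{corollary}\label{cor:rate}
Assume that the payoffs are bounded and that the functions $\psi_n$ are Lipschitz on $\B$. Take $K=M$, $\eta=M^{-1/2}$ and $p\ge M^{18}$. Then $\E|U_0^{p,M}-U_0|\lesssim M^{-1/(64r)}$.
\end{corollary}

\begin{proof}
Extend $\psi_n$ to a Lipschitz function with compact support and mollify it at scale $\delta=t^{-1/(r+3)}$. This gives $\omega_n(t)\lesssim\delta+\delta^{-(r+1)/2}t^{-1/2}\lesssim t^{-1/(r+3)}$. In Proposition~\ref{prop:ties}, take for $b\ge1$ a bound on $\Gamma$, and take $\lambda=1$ and $\eps=M^{-1/(8r)}$. Then
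\[
\Lambda_n\lesssim\sum_{j>n}e_j+M^{-1/(64r)}+M^{-1/(4r+4)} .
\]
We conclude with \eqref{eq:rec}, \eqref{eq:price} and $\P(\Omega_1^c)\lesssim M^{-1/2}$.
\end{proof}

With $p=M^{18}$, the whole computation, training included, thus has a cost polynomial in the inverse of the accuracy. We have not tried to optimize the exponents in Corollary~\ref{cor:rate} or in the conditions on the width.

\section{Relation to numerical experiments}\label{sec:num}

We report no new experiments. \citet{LL21} price geometric basket puts with $M=10^5$, $L=4$ and $p=128$. In dimension $2$, where $M^{1/r}\approx316$, one epoch gives $4.52$ and ten epochs give $4.55$, for a true price of $4.57$. In dimension $40$, where $M^{1/r}\approx1.3$, the same choices give $2.51$ and $2.78$, for a true price of $2.52$. Theorem~\ref{thm:main} exhibits the same behavior: long training produces an upward bias, and the number of epochs that can be afforded falls with the dimension. The agreement is only qualitative. Those runs use the ADAM method, in-the-money paths and much narrower networks, none of which is covered here, and our constants depend on $r$.

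\section{Conclusion}

For wide networks, the Longstaff Schwartz algorithm does not need a global minimization oracle. Stochastic gradient descent with warm starts on a single set of paths recovers the price in every Markov model with square integrable payoffs, for up to $O(M^{1/r})$ epochs. In models with densities and without ties, the training time $M^{1+1/r}$ separates convergence to the Bermudan price from convergence to the perfect foresight value. We have not settled the case of ties when $\eta K=o(M^{1+1/r})$ but $K/M^{1+1/r}$ is unbounded. Networks of moderate width, whose hidden features move substantially during training, also remain to be studied.

\end{document}
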